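\documentclass[12pt,oneside]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newcommand{\E}{\mathbb E}
\newcommand{\En}{\mathsf H}
\newcommand{\In}{\mathsf I}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\cB}{\mathcal B}
\newcommand{\cK}{\mathcal K}
\newcommand{\cR}{\mathcal R}
\newcommand{\cY}{\mathcal Y}
\newcommand{\sT}{\mathsf T}
\newcommand{\Cov}{\mathrm{Cov}}
\newtheorem{theorem}{THEOREM}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent Proof:}{\hfill$\square$\vskip.4cm}
\begin{document}

\begin{center}{\sc\Large A Computable Thermodynamic Limit for\\
Diluted Mean-Field Spin Models}\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
\vspace{.6cm}

\begin{abstract}\noindent
For spins with finitely many values on the graph of $d$ random permutations, let
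$H_N=-Ng(m_N)$, where $m_N$ is the empirical law of the local configurations. When $g$ is
a rational polynomial, we give an algorithm that returns the limit of the quenched pressure
to any precision, together with a size beyond which every finite system is within that
precision. No convexity is assumed, and the limit exists for every continuous $g$.
The same control holds for the pressure and ground state energy of Poisson diluted models
with finitely many rational, finite interactions. It follows that the minimum bisection
constants of sparse Erd\H{o}s--R\'enyi graphs of rational mean degree and of random regular
graphs exist and are computable, and so is the local-global limit of random regular graphs.
We obtain no explicit rate and no bound on the running time.
\end{abstract}

\section{Introduction}

The interpolation of Guerra and Toninelli \cite{GT} shows that the pressure of the
Sherrington--Kirkpatrick model converges, and also on which side of the limit each finite
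system lies. Bianchi, Contucci and Giardin\`a \cite{BCG} obtained this kind of control for
Hamiltonians that depend on the magnetization, and used permutation symmetry to dispense with
convexity. For diluted models interpolation requires a sign condition on the interaction
\cite{FL,PT,BGT,Ga,Sa}, which already fails for the ferromagnet at fixed magnetization.
Convergence without such a condition is conjectured in \cite{HLS} and
\cite[Conjecture 1.4]{BBS}. Convexity has recently been removed for Gaussian spin glasses
\cite{Ho,CHI}, and the M\'ezard--Parisi formula has been proved for certain diluted models with
a sign condition \cite{OAI,Pa}.

Convergence alone does not say what the limit is, or how large a system must be to display it.
Superadditivity approximates the limit from one side only, and a computable sequence can have
a noncomputable limit. The concern is not academic: optimizing local statistics over all finite
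permutation actions is undecidable, even approximately \cite{BCLV,BCV}. We show that on random
graphs this cannot happen. We construct lower and upper bounds on the pressure, each described
by finitely many rational numbers and valid beyond a computable size, and we prove that they
meet. Convergence is obtained along the way.

A lower bound comes from a planted model whose graph is almost uniform, as in quiet planting
\cite{ACO,KZ}. We check this by the cavity method \cite{ASS,CKPZ}. An upper bound comes from
rewiring a small fraction of the edges, attaching noisy messages to them, and counting. The
counting rests on Bowen's $f$-invariant \cite{Bo1,Bo2} and on the entropy inequalities of
Backhausz and Szegedy \cite{BS1}, who also used Gaussian smoothing \cite{BS2}. The closest earlier
results on the existence of configurations with given local statistics are the second moment
criterion of \cite{BBS,Sh} and the Kesten--Stigum obstruction of \cite{Sh}. Two steps make our
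bounds meet. Lemma \ref{complete} turns any belief propagation fixed point into a finite counting
argument; it uses the notion of endogeny from \cite{AB}. Lemma \ref{descent} turns almost Markov
local statistics into Markov ones by few rewirings; it is modelled on the gradient flow argument
of Otto and Villani \cite{OV}.

\section{Definitions and Results}

Fix integers $d\ge1$, $r_0\ge0$, a finite set $\Sigma$ of spins and a finite set $T$ of marks,
and put $\Omega=\Sigma\times T$. Let $\Gamma$ be the free group on $s_1,\dots,s_d$ and
$S=\{s_1^{\pm1},\dots,s_d^{\pm1}\}$. We view $\Gamma$ as a tree with edges $\{\gamma,\gamma s\}$,
rooted at the identity $o$, and write $B_r$ for the ball of radius $r$. A {\em process} on a finite
alphabet $A$ is a probability measure on $A^\Gamma$ invariant under left translations.
Processes form a compact set $\cM(A)$.

A {\em graph} on $[N]=\{1,\dots,N\}$ is a $d$-tuple $\pi$ of permutations, with an edge of colour
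$k$ from $i$ to $i\cdot s_k=\pi_k(i)$. This defines a right action of $\Gamma$, and a labelling
$a\in A^N$ has the empirical process
\[
L(\pi,a)=\frac1N\sum_{i=1}^N\delta_{(a_{i\cdot\gamma})_{\gamma\in\Gamma}}\in\cM(A).
\]
The {\em disorder} is a pair $X=(\pi,\tau)$ with $\tau\in T^N$. For $\sigma\in\Sigma^N$ put
$\xi_i=(\sigma_i,\tau_i)$, and let $m_N(\sigma)$ be the marginal of $L(\pi,\xi)$ on $B_{r_0}$.

\begin{definition}
For a continuous function $g$ of probability vectors on $\Omega^{B_{r_0}}$, the Hamiltonian,
the partition function and the quenched pressure are
\[
H_N(\sigma)=-Ng(m_N(\sigma)),\qquad Z_N(X)=\sum_{\sigma}e^{-H_N(\sigma)},\qquad
\alpha_N=\frac1N\E\ln Z_N(X),
\]
where $X$ is uniformly distributed. The inverse temperature is included in $g$.
\end{definition}

\begin{remark}\label{unif}
Replacing $g$ by $g'$ changes $\alpha_N$ by at most $\sup|g-g'|$. As in \cite{BCG}, existence of the
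limit for polynomials therefore implies existence for all continuous $g$.
\end{remark}

\begin{theorem}\label{main}
There is an algorithm which, given $d,r_0,\Sigma,T$, a polynomial $g$ with rational coefficients
and a rational $\varepsilon>0$, returns a rational number $\bar\alpha$ and an integer $N_0$ such that
\[
|\alpha_N-\bar\alpha|\le\varepsilon\qquad\mbox{for every }N\ge N_0 .
\]
In particular $\alpha=\lim_N\alpha_N$ exists for every continuous $g$, and it is a computable
number when $g$ is a rational polynomial.
\end{theorem}

\begin{remark}
The algorithm is a search whose termination is proved by compactness, so we have no formula for
$N_0$. Hard constraints, that is $g=-\infty$, are not covered.
\end{remark}

\section{Proof}

Let $g$ be a rational polynomial. For a process $\mu$ we write $g(\mu)$ for the value of $g$ at the
law of $\xi$ on $B_{r_0}$. We denote entropy by $\En$, mutual information by $\In$, and the binary
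entropy function by $\mathsf b$. For random $X$ and $(\pi,a)$ with arbitrary laws, put
\[
\Delta(X)=\frac{\ln(N!^d|T|^N)-\En(X)}N,\qquad \cS(\pi,a)=\frac{\En(\pi,a)-d\ln N!}N .
\]
Thus $N\Delta(X)$ is the relative entropy of $X$ with respect to the uniform law. Marks will always
be a function $\tau(a)$ of the labels, and then
\begin{equation}\label{chain}
\Delta(X)=\frac1N\En(a|X)+\ln|T|-\cS(\pi,a).
\end{equation}

If two disorders differ in $n$ entries, their values of $\ln Z_N$ differ by at most $Cn$, for an
integer $C$ computable from $g$. Exposing the entries one at a time gives a martingale with bounded
increments, hence a Gaussian bound on the Laplace transform of $\ln Z_N$. By the variational formula
for relative entropy we can enlarge $C$, once and for all, so that the first inequality below holds.
The second is the Gibbs variational principle:
\begin{equation}\label{gibbs}
\Big|\frac1N\E\ln Z_N(X)-\alpha_N\Big|\le C\sqrt{\Delta(X)},\qquad
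\En(\sigma|X)+N\E g(m_N)\le\E\ln Z_N(X).
\end{equation}
Both hold for every joint law of $(X,\sigma)$.

\begin{definition}
Give $\cM(A)$ the metric $\sum_R2^{-R}\|\mu-\mu'\|_R$, where $\|\cdot\|_R$ is total variation on $B_R$.
A random pair $(\pi,a)$ is an {\em $\eta$-model} of $\mu$ if $N\ge1/\eta$, the expected distance from
$L(\pi,a)$ to $\mu$ is at most $\eta$, and the expected fraction of sites $i$ at which
$\gamma\mapsto i\cdot\gamma$ is not injective on $B_{\lfloor1/\eta\rfloor}$ is at most $\eta$.
\end{definition}

The symbol $o_\eta(1)$ stands for an error that is below any given rational tolerance once $\eta$ is
below a threshold, which can be computed from the tolerance and the finite data in the statement.
The threshold does not depend on $N$ or $\mu$. The symbol $o_N(1)$ has the same meaning for large $N$.
These errors come only from Stirling's formula, the inequalities of Chebyshev, Azuma and Pinsker,
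Gaussian tails, and moduli of continuity of explicit functions. Lemmas \ref{complete} and
\ref{descent}, which are not effective, serve only to show that the search terminates.

A {\em weight} on $A$ is a family $\nu=(\nu_1,\dots,\nu_d)$ of probabilities on $A^2$ all of whose
one-site marginals equal some $\nu_0$. We also write $\nu$ for the Markov chain on the tree in which
$(a_o,a_{s_k})$ has law $\nu_k$. Put
\[
F(\nu)=(1-2d)\En(\nu_0)+\sum_k\En(\nu_k)=\En(\nu_0)-\sum_kI_k,\qquad I_k=\In(a_o;a_{s_k}).
\]
The {\em counts} of $(\pi,a)$ are the numbers $c(a)$ of sites with each label and $c_k(a,b)$ of edges
with each colour and pair of labels. The number of pairs $(\pi,a)$ with given counts is
\begin{equation}\label{count}
\frac{N!}{\prod_ac(a)!}\prod_k\frac{\prod_ac(a)!^2}{\prod_{a,b}c_k(a,b)!}=N!^d\,e^{NF(c/N)+O(\ln N)} .
\end{equation}
Round $N\nu$ down, complete the $O(1)$ missing sites and edges, and take a uniform pair with the
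resulting counts. We call it the {\em block model} of $\nu$. Exploring the neighbourhoods of two random
sites shows that it is an $o_N(1)$-model of the Markov chain $\nu$.

For a function $\phi$ of finite subtrees let
\[
[\phi]_R=(1-2d)\phi(B_R)+\sum_k\phi(B_R\cup s_kB_R).
\]
For a process $\mu$ put $F_R(\mu)=[\En]_R$, where $\En(U)=\En(a_U)$, and $f(\mu)=\inf_RF_R(\mu)$.
The function $f$ is upper semicontinuous. Let $\mu^R$ be the process in which each site is labelled by
the configuration on its $R$-ball. Then $F_0(\mu^R)=F_R(\mu)$.

Let $U_s^R$ be the {\em branch} of reduced words that begin with $s$ and have length at most $R$.
It has $R$ generations, and
\begin{equation}\label{split}
B_R=\{o\}\cup\bigcup_sU_s^R,\qquad B_R=U_s^R\cup sU_{s^{-1}}^{R+1},\qquad
B_R\cup s_kB_R=U_{s_k}^{R+1}\cup s_kU_{s_k^{-1}}^{R+1}.
\end{equation}
We evaluate $[\phi]_R$ by using the first decomposition once, the second with a minus sign for each $s$,
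and the third for each $k$. All terms that depend on a single branch then cancel. For example
$[\,|\cdot|\,]_R=1$. The following facts are due to Bowen \cite{Bo1,Bo2}.

\begin{lemma}\label{bowen}
(i) $F_R$ is nonincreasing in $R$, also when the entropies are conditioned on an invariant
$\sigma$-algebra. In particular $f(\mu^R)=f(\mu)$.\\
(ii) For fixed $R$, every $\eta$-model of $\mu$ has $\cS\le F_R(\mu)+o_\eta(1)$.\\
(iii) For every $\eta>0$ there is an $\eta$-model of $\mu$ with $\cS\ge f(\mu)-\eta$.
\end{lemma}
\begin{proof}
(i) Add words $\gamma$ to $U$ in order of length. Each $\En(U\cup s_kU)$ grows by at most
$2\En(a_\gamma|a_U)$. For the colour $k$ of the first letter of $\gamma$, one of $\gamma,s_k\gamma$ is
already in $U\cup s_kU$, so the growth is at most $\En(a_\gamma|a_U)$. Hence
$(1-2d)\En(U)+\sum_k\En(U\cup s_kU)$ does not increase.
(ii) Apply (\ref{count}) to the ball labels; there are polynomially many possible counts.
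(iii) Take the block model of the weight of $\mu^R$, with $R$ and then $N$ large, and keep the central
coordinates of the labels. They determine the labels at all but $O(1)$ sites.
\end{proof}

We also need a form of the pinning lemma of \cite{Mo,CKPZ}.

\begin{lemma}\label{pin}
Let $(a_v)$ be countably many $A$-valued random variables. Reveal each independently with probability
$p$, in addition to a fixed $\sigma$-algebra. Let $\Cov_p(u,v)$ be the conditional covariance matrix of
the indicator vectors of $a_u$ and $a_v$. Then, in the Hilbert--Schmidt norm,
$\int_0^1\sum_v\E\|\Cov_p(u,v)\|^2dp\le1$ for every $u$.
\end{lemma}
\begin{proof}
Let $m$ be the conditional law of $a_u$. The quantity $\E|m|^2\in[0,1]$ is nondecreasing in the
probability of revealing any $a_v$. Its partial derivative in that probability is $\E|m^+-m^-|^2$, where
$m^\pm$ are the conditional laws with and without $a_v$. This is at least $\E\|\Cov_p(u,v)\|^2$.
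Sum over a finite set of $v$ and integrate.
\end{proof}

We begin with the lower bounds.

\begin{definition}
Let $\nu$ be a weight with positive entries. Put $J_{s_k}(a,b)=\nu_k(a,b)/\nu_0(a)\nu_0(b)$, and let
$J_{s_k^{-1}}$ be its transpose. Let $w$ be an observation of one label; unless stated otherwise
$w=\tau(a)$. For probability vectors $m_s$ on $A$, $s\in S$, define
\begin{gather*}
z=\sum_a\nu(a|w)\prod_{s}(J_sm_s)(a),\qquad z_k=\sum_am_{s_k^{-1}}(a)(J_{s_k}m_{s_k})(a),\\
\Psi_s(a)=\frac1{\hat z_s}\,\nu(a|w)\prod_{u\ne s^{-1}}(J_um_u)(a),
\end{gather*}
where $\hat z_s$ normalizes $\Psi_s$. Given laws $\zeta=(\zeta_s)$, take $w$ and $m_s\sim\zeta_s$
independent, and set, with $\Lambda(z)=z\ln z$,
\[
(\sT\zeta)_s(\phi)=\E[\hat z_s\phi(\Psi_s)],\qquad \cB(\zeta)=\E\Lambda(z)-\sum_k\E\Lambda(z_k).
\]
A {\em fixed point} is a $\zeta$ with $\sT\zeta=\zeta$ and $\E m_s=\nu_0$ for all $s$.
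\end{definition}

Let $\cR_j(\zeta)$ be the sum of $|\E m_s-\nu_0|^2$ and of $((\sT\zeta)_s(\phi)-\zeta_s(\phi))^2$, over
$s\in S$ and monomials $\phi$ of degree at most $j$. Put
\[
\cK_j(\nu)=\ln|T|-\En_\nu(\tau)+\max_\zeta\,\big(\cB(\zeta)-j\cR_j(\zeta)\big).
\]
The functionals $\cB$ and $\cR_j$ are Lipschitz in the Wasserstein metric, so $\cK_j$ is a computable
continuous function of the positive weight $\nu$. By compactness, as $j\to\infty$,
\[
\cK_j(\nu)\downarrow\cK(\nu):=\ln|T|-\En_\nu(\tau)+\max\{\cB(\zeta):\zeta\mbox{ a fixed point}\}.
\]

\begin{lemma}\label{cavity}
The block model of a positive rational weight satisfies $\Delta(X)\le\cK_j(\nu)+o_N(1)$ for every $j$.
In particular $\cK_j\ge0$.
\end{lemma}
\begin{proof}
Fix a small rational $\delta>0$. Below, the constants in $O(\delta)$ are computable from $\nu,j$.
The symbol $o(1)$ denotes a quantity whose expected size, averaged over $n$, is at most $C'N^{-c}$, with
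$C',c>0$ computable from $\nu,j,\delta$.

{\em Step 1: shrinking the graph.} We allow the $\pi_k$ to be partial injections, and call the port
$(i,s)$ free if $i\cdot s$ is undefined. Let $Y_N$ be the labelled block model with each edge deleted with
probability $\delta$. For $\delta N<n\le N$, obtain $Y_n^-$ from $Y_n$ by deleting site $n$. Obtain
$Y_{n-1}$ from $Y_n^-$ as follows. Independently for each $k$, with probability $1-\delta$, draw
$(a,b)\sim\nu_k$ and join a uniform free $s_k$-port of label $a$ to a uniform free $s_k^{-1}$-port of
label $b$, if such ports exist.

Each of these labelled graphs is uniform given its counts, denoted $c_n$ and $c_n^-$. The site counts
are hypergeometric. As long as free ports are available, the deviation of an edge count from
$(1-\delta)n\nu_k(a,b)$ has bounded increments, and its conditional mean is multiplied at each step by
$1-2/n$, up to $O(1/n)$. By Azuma's inequality, outside an event of probability $O(N^{-2})$ all counts
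are within $N^{2/3}$ of $n\nu_0$ and $(1-\delta)n\nu_k$. This event, and the event of a loop at site $n$,
contribute $O(N^{-1}\ln N)$ to the one-step entropies below. We disregard them.

{\em Step 2: the deleted site.} Let $\varsigma$ record the label of site $n$, its occupied ports and the
labels of its neighbours. Given $c_n$, its law is within $o(1)$ of the law $P_0$ in which the labels follow
the Markov chain and the ports are occupied independently with probability $1-\delta$. The pairs
$(c_n,\varsigma)$ and $(c_n^-,\varsigma)$ determine each other, and $c_{n-1}$ is $c_n^-$ plus an
independent increment. Hence
\[
\En(\varsigma|c_n)-\En(\varsigma|c_n^-)=\En(c_n^-)-\En(c_n)\le\En(c_{n-1})-\En(c_n)+o(1).
\]
The differences on the right sum to $O(\ln N)$. By Pinsker's inequality the law of $\varsigma$ given
$c_n^-$ is therefore also within $o(1)$ of $P_0$. Given $Y_n^-$, the law of $\varsigma$ depends only on
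$c_n^-$, and the neighbours are uniform among the free ports with the prescribed labels.

Take as reference the law under which $\tau_n$ has its marginal law, ports are occupied independently
with probability $1-\delta$, and an occupied port $s$ is joined to a site $i_s$ that is uniform among those
with free port $s^{-1}$. Given $Y_n^-$, the mark and the edges of site $n$ have a bounded density, equal up
to $o(1)$ in $L^1$ to
\begin{equation}\label{dens}
\sum_a\nu(a|\tau_n)\prod_{s\ \rm occupied}J_s(a,a_{i_s}).
\end{equation}
The summands give the joint density with $a_n$. Likewise the edges $(i_k,i_k')$ added to form $Y_{n-1}$
have density $\prod_kJ_{s_k}(a_{i_k},a_{i'_k})+o(1)$ with respect to uniform free ports.

{\em Step 3: the entropy increment.} Draw $p$ uniformly from $[0,N^{-1/2}]$ and reveal each label with
probability $p$. Let $W_n$ consist of $p$, the graph of $Y_n$, its marks and its revealed labels. Define
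$W_n^-$ likewise, and put $\En_n=\En(a_1,\dots,a_n|W_n)$ and $a^-=(a_1,\dots,a_{n-1})$. The chain rule gives
\begin{equation}\label{incr}
\En_n-\En_{n-1}\le\En(a_n|a^-,W_n)-\In(a^-;W_n|W_n^-)+\In(a^-;\mbox{added edges}\,|W_n^-).
\end{equation}
Site $n$ is revealed with probability $o(1)$, which we may ignore.

By Lemma \ref{pin}, the covariance given $W_n^-$ of the labels at two uniform sites is $o(1)$. The joint
conditional law at any bounded number of uniform sites is then within $o(1)$ of a product. Indeed, take twoconditional samples, and for each label average over sites the product of their centred indicators.
These averages are bounded and have second moment $o(1)$, and the mean square of any centred mixed
moment is the expectation of a product of them. The same conclusion holds for sites with a free port,
since these have density about $\delta$.

Let $\zeta_s$ be the empirical law of the conditional marginals, given $W_n^-$, over the sites with free
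port $s^{-1}$. Its mean is $\nu_0+o(1)$. Each mutual information in (\ref{incr}) is the reference
expectation of $\Lambda$ of a density, minus that of $\Lambda$ of its conditional average. Outside
an event of reference probability $O(\delta)$, all ports are occupied and all $d$ edges are added.
The conditional averages are then $z+o(1)$ and $\prod_kz_k+o(1)$. Thus, up to $O(\delta)+o(1)$, the first
two terms of (\ref{incr}) sum to
\[
\En_\nu(a_{B_1})-\En_\nu(\tau)-2d\En(\nu_0)+\E\Lambda(z)
=\En(\nu_0)-2\sum_kI_k-\En_\nu(\tau)+\E\Lambda(z),
\]
and the third equals $\sum_k(I_k-\E\Lambda(z_k))$. Therefore
\begin{equation}\label{incr2}
\En_n-\En_{n-1}\le F(\nu)-\En_\nu(\tau)+\E\cB(\zeta)+O(\delta)+o(1).
\end{equation}

{\em Step 4: $\zeta$ is almost a fixed point.} Let $\zeta'$ be the analogous empirical laws for $W_n$.
Passing to $W_n$ reweights the conditional law by (\ref{dens}), which is bounded above and below and depends
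on boundedly many random sites. By the factorization of Step 3, $\zeta'$ is within $o(1)$ of $\zeta$.

Fix $s$ and a monomial $\phi$, and put $\psi(\zeta)=(\sT\zeta)_s(\phi)-\zeta_s(\phi)$. Let $m$ be the law
of $a_n$ given $W_n$, and consider
\[
\E\big[\psi(\zeta')\phi(m)\,{\bf 1}\{\mbox{the port }(n,s^{-1})\mbox{ is free}\}\big].
\]
By exchangeability of the sites it equals $\delta\E[\psi(\zeta)\zeta_s(\phi)]+o(1)$. By (\ref{dens}) it
equals $\delta\E[\psi(\zeta)(\sT\zeta)_s(\phi)]+O(\delta^2)+o(1)$. Hence
$\E\cR_j(\zeta)=O(\delta)+o(1)$, and we may subtract $j\E\cR_j(\zeta)$ in (\ref{incr2}).

Finally, the revealed labels have entropy $N\,o(1)$, and the last $\delta N$ labels have entropy
$NO(\delta)$. Summing over $n$ gives
$\En(a|X)/N\le F(\nu)-\ln|T|+\cK_j(\nu)+O(\delta)+o(1)$. Now use (\ref{chain}) and (\ref{count}), and
choose $\delta$ and then $N$.
\end{proof}

\begin{lemma}\label{lower}
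Let $\nu$ be a positive rational weight on a set $A\subset\Omega^{B_r}$, and let $\xi_\gamma$ be the central
coordinate of $a_\gamma$. Then $\alpha_N\ge\Phi_j(\nu)-o_N(1)$, where
\[
\Phi_j(\nu)=F(\nu)-\ln|T|-\En_\nu(a_o|\xi_{B_r})+g(\nu)-C\sqrt{\cK_j(\nu)} .
\]
\end{lemma}
\begin{proof}
In the block model $\En(a|X)/N\ge F(\nu)-\ln|T|-o_N(1)$, by (\ref{chain}) and (\ref{count}).
Subadditivity and concavity of conditional entropy give
$\En(a|X,\sigma)/N\le\En_\nu(a_o|\xi_{B_r})+o_N(1)$. The difference of these two entropies is
$\En(\sigma|X)/N$. Apply (\ref{gibbs}) and Lemma \ref{cavity}.
\end{proof}

We turn to the upper bounds. To {\em soften} a graph, cut each edge with probability $\delta$ and rejoin
the loose ends of each colour uniformly at random. This preserves the uniform law, so it does not increase
$\Delta(X)$. It sends an $\eta$-model of $\mu$ to an $o_\eta(1)$-model of the process obtained by cutting
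edges of the tree with probability $\delta$ and recursively attaching independent copies. A Markov chain
$\nu$ becomes the Markov chain $\nu^\delta$ with weight $(1-\delta)\nu_k+\delta\,\nu_0\otimes\nu_0$, which is
positive on the support of $\nu_0$.

A directed edge $h=(i,s)$ carries a message from $i\cdot s$ to $i$. Its {\em predecessors} are the edges
$(i\cdot s,u)$ with $u\ne s^{-1}$.

\begin{definition}
A {\em test} consists of rationals $\delta,p,\epsilon\in(0,1)$, integers $q,K,R$ and two finite rational
tables. It is applied to a labelled graph, or to a process $\mu$, as follows. First soften. Let $w_i$ be
$(\tau_i,a_i)$ with probability $p$ and $(\tau_i,*)$ otherwise. The tables assign a vector
$x_h\in\mathbb R^q$ to $h=(i,s)$, and a $q\times q$ block $Q_{hh'}$ to each predecessor $h'$, as functions of
the directions and of $(a,w)$ on the $R$-ball of $i$. All other blocks of $Q$ vanish. With independent
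standard Gaussian coordinates $\mathbf n$, let $y$ be
\[
x+\epsilon\,e^{P(Q)}\mathbf n,\qquad P(Q)=\sum_{l=1}^{K-1}\frac{Q^l}l,
\]
rounded down to the lattice of mesh $\epsilon^2$. On the tree, let $y_*$ be the $4d$ messages entering or
leaving $o$, and $y_{(k)}$ the two messages on $\{o,s_k\}$. The value of the test is
\[
\Theta(\mu)=\ln|T|+\mathsf b(p)+dq\ln\frac{2\pi e}{\epsilon^2}-\En(w_o,y_*)+\sum_k\En(y_{(k)}).
\]
\end{definition}

The operator $Q$ is bounded, so the series for $e^{P(Q)}$ can be truncated with an explicit error. Before
rounding, each message on the tree contains its own independent Gaussian term and has uniform Gaussian
tails. Hence $\Theta$ is a computable continuous function of $\mu$.

\begin{lemma}\label{sound}
For a fixed test, every $\eta$-model of $\mu$ satisfies $\Delta(X)\ge\Theta(\mu)-o_\eta(1)$.
\end{lemma}
\begin{proof}
We may replace $X$ by its softened version. Only closed nonbacktracking walks contribute to
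$\mathrm{tr}\,Q^l$. So $\ln\det e^{P(Q)}=\mathrm{tr}\,P(Q)$ has expected size $No_\eta(1)$.
Given $(X,a,w)$, the vector $y$ is a rounded Gaussian of dimension $2dqN$. The entropy of a rounded vector
is at least its differential entropy minus the logarithm of the volume of a cell. Thus
\[
\En(X,w,y)\ge\En(X)+N\Big(\mathsf b(p)+dq\ln\frac{2\pi e}{\epsilon^2}-o_\eta(1)\Big).
\]
For an upper bound, first list at each site $w_i$ and the messages entering or leaving it. This costs at most
$N(\En(w_o,y_*)+o_\eta(1))$. Given the list, $\pi_k$ must join ports showing the same pair of messages.
If $n_u$ edges of colour $k$ show the pair $u$, there are at most $\prod_un_u!$ possibilities. Merge the
values $u$ outside a large box, and use the law of large numbers and Stirling's formula. The expected
logarithm of this product is then at most $\ln N!-N(\En(y_{(k)})-o_\eta(1))$. Compare the two bounds.
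\end{proof}

\begin{lemma}\label{complete}
For every Markov chain $\nu$ and rational $\delta\in(0,1)$, the supremum of $\Theta(\nu)$ over all tests is
at least $\cK(\nu^\delta)$.
\end{lemma}
\begin{proof}
Write $\nu$ for $\nu^\delta$, restrict the alphabet to the support of $\nu_0$, and let $q$ be its size.
Let $\zeta$ be a fixed point. Constants $C'$ depend only on $\nu$.

{\em Step 1: messages on the tree.} For a finite subtree $U$, give the labels in $U$ and the messages $m_h$
entering $U$ the density $\prod_{h=(\gamma,s)}(J_sm_h)(a_\gamma)$ with respect to the product of the Markov
chain and the laws $\zeta_s$. Define the messages inside $U$ by $\Psi$. The equation $\sT\zeta=\zeta$ says
that these laws are consistent under adding a leaf to $U$. They define an invariant joint law of $(a,m)$.
Let $\cY$ be generated by all marks and messages. The message $m_h$ is the law of the sender's label given
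the marks and messages upstream of $h$. The law of $a_U$ given $\cY$ depends only on $\tau_U$ and the
messages entering $U$.

{\em Step 2: revealing labels does not lower $\cB$.} Let $w$ be as in a test, and let $\sT_p,\cB_p$ refer to
this observation. Condition the sender's label also on $w$ in the first $R$ generations upstream. The result
has law $\zeta^R=\sT_p^R\zeta$. It is a martingale in $R$, so it converges to a message $m_h^p$, whose law
$\zeta^\infty$ is a fixed point of $\sT_p$. We claim that
\begin{equation}\label{mono}
\cB_p(\zeta^\infty)\ge\cB(\zeta).
\end{equation}

Let $D_p(U)$ be the relative entropy of the joint law of $w_U$ and the messages $m_h$ entering $U$, with
respect to the product of the marginals. By Step 1,
\[
\En(w_U|\cY)=|U|\,\En(w_o|\tau_o)-D_p(U)+D_0(U).
\]
Lemma \ref{bowen}(i) gives $F_R(w|\cY)\le F_0(w|\cY)\le\En(w_o|\tau_o)$. Hence $[D_p]_R\ge[D_0]_R$.

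Along each decomposition (\ref{split}), the likelihood ratio defining $D_p$ is a product of one factor for
each branch and one factor joining them. The branch terms cancel in $[D_p]_R$. What remains is
$\E\Lambda(z)$ at $\zeta^R$, minus $2d$ terms $\E\Lambda(z_k)$ with one message from $\zeta^R$ and one from
$\zeta^{R+1}$, plus $d$ such terms at $\zeta^{R+1}$. This tends to $\cB_p(\zeta^\infty)$, and it equals
$\cB(\zeta)$ when $p=0$. The claim follows.

{\em Step 3: the new messages are functions of $(a,w)$.} From now on write $m$ for $m^p$. The law of $(a,w,m)$
is that of Step 1 for the fixed point $\zeta^\infty$. Let $\kappa_l$ be the sum of $\E\|\Cov(s,v)\|^2$ over
$s\in S$ and sites $v$ in generation $l$ of the branch at $s$. Covariances are conditioned on the observations
and messages upstream of $(o,s)$. By Lemma \ref{pin} there are arbitrarily small $p>0$ with
$\sum_l\kappa_l<\infty$. Fix one.

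Changing a message that enters $v$ multiplies this conditional law by a function of $a_v$, bounded above and
below because $J$ is positive. So the resulting change in $m_{(o,s)}$, and also the derivative of $m_{(o,s)}$
with respect to that message, are at most $C'\|\Cov(s,v)\|$. Given $(a,w)$ in the first $l$ generations, the
messages entering generation $l$ are independent. By the Efron--Stein inequality, the expected conditional
variance of $m_{(o,s)}$ is at most $C'\kappa_l$, which tends to zero. Thus $m$ is a measurable function of
$(a,w)$.

Put $x=m$, and let $Q_{hh'}$ be the derivative of the update $\Psi$ on $h$ with respect to $m_{h'}$. By the
chain rule,
\begin{equation}\label{stab}
\E\sum_{h'}\|(Q^l)_{hh'}\|^2\le C'\kappa_l .
\end{equation}
These $x$ and $Q$ are limits in probability of uniformly bounded rational tables, and $p$ is a limit of
rationals. For fixed $K$ and $\epsilon$, the value $\Theta$ passes to the limit. It therefore suffices to
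evaluate $\Theta$ for this choice.

{\em Step 4: the value.} Let $V$ be the relative entropy of $(w_o,(y_{(o,s)})_{s\in S})$ with respect to the
product of its marginals. Let $E_k$ be the mutual information between the two messages of $y_{(k)}$. The chain
rule gives
\[
\En(w_o,y_*)-\sum_k\En(y_{(k)})\le\En(w_o)-V+\sum_kE_k
+\sum_{h\ {\rm leaving}\ o}\En\big(y_h\,\big|\,w_o,(y_{(o,s)})_s\big).
\]
Each $y_h$ is a function of $(w,m,\mathbf n)$ on $h$ and upstream of it. For the two directions of an edge of
colour $k$, these data have joint density $z_k$ with respect to the product of their laws. Hence
$E_k\le\E\Lambda(z_k)$. As $\epsilon\to0$ we have $y\to m$, so $\liminf V\ge\E\Lambda(z)$ by lower
semicontinuity of relative entropy.

The entire function $(1-t)e^{P(t)}$ has derivative $-t^{K-1}e^{P(t)}$ and vanishes at $t=1$. So it equals
$1-\sum_{l\ge K}c_lt^l$, with $c_l\ge0$ and $\sum_lc_l=1$. Extend $\Psi$ from a neighbourhood of the
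simplices to a map with bounded second derivatives. Taylor's formula gives, in $L^2$,
\[
y_h-\Psi\big(w_o,(y_{h'})_{h'}\big)=\epsilon\Big(\mathbf n-\sum_{l\ge K}c_lQ^l\mathbf n\Big)_h+O(\epsilon^2),
\]
where $h'$ runs over the predecessors of $h$. By (\ref{stab}), the bracket has second moment at most
$q+C'\kappa$, where $\kappa=\sup_{l\ge K}\kappa_l$. Add to $y_h$ a uniform point of a lattice cell, and recall
that Gaussians maximize entropy for a given second moment. Each of the $2d$ conditional entropies is then at
most $\frac q2\ln(2\pi e/\epsilon^2)+C'\kappa+o(1)$ as $\epsilon\to0$.

Since $\En(w_o)\le\En_\nu(\tau)+\mathsf b(p)+p\ln q$, we conclude from (\ref{mono}) that
\[
\liminf_{\epsilon\to0}\Theta\ge\ln|T|-\En_\nu(\tau)+\cB(\zeta)-p\ln q-2dC'\kappa .
\]
Let $K\to\infty$ and then $p\to0$.
\end{proof}

Tests thus detect every obstruction coming from a fixed point, but only for Markov chains. The next operation
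brings other processes within their reach. Fix a colour $k$ and a depth $R\ge1$. The {\em kind} of an edge of
colour $k$ is the pair $(u,v)$ of labellings of the two branches with $R$ generations that start at its tail
and at its head. We write $\mu(u,v)$ for the probability of a kind.

\begin{definition}
A {\em switch} consists of $k$, $R$, a rational $t>0$ and two kinds $(u,v)$, $(u',v')$ with $u\ne u'$ and
$v\ne v'$, such that $u,u'$ have the same root label or $v,v'$ do. Its {\em cost} is $2t$. To apply it, choose
uniformly an ordered list of $\lfloor tN\rfloor$ edges of each kind, and exchange the heads of corresponding
edges. If there are too few edges, do nothing. Put
\begin{gather*}
\lambda=\frac{2|B_R|\,t}{\min\{\mu(u,v),\mu(u',v')\}},\\
G=\ln\big[(\mu(u,v)-t)(\mu(u',v')-t)\big]
-(1-\lambda)\ln\big[(\mu(u,v')+\lambda)(\mu(u',v)+\lambda)\big]-2\mathsf b(\lambda).
\end{gather*}
The switch is {\em admissible} for $\mu$ if $\lambda<1/2$ and $G>0$.
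\end{definition}

A switch preserves the counts. If $\mu(u,v)\mu(u',v')>0$, then as $t\to0$
\begin{equation}\label{ratio}
G\to\ln\frac{\mu(u,v)\,\mu(u',v')}{\mu(u,v')\,\mu(u',v)}\in(-\infty,+\infty].
\end{equation}

\begin{lemma}\label{switch}
An admissible switch sends an $\eta$-model of $\mu$ to an $o_\eta(1)$-model of a process $\mu'$, and increases
$\cS$ by at least $tG-o_\eta(1)$. The map $\mu\mapsto\mu'$ is continuous and computable on the open set where the
switch is admissible, and $f(\mu')\ge f(\mu)+tG$.
\end{lemma}
\begin{proof}
On the tree, select edges of the two kinds independently, with probabilities $t/\mu(u,v)$ and $t/\mu(u',v')$.
Cut them, and attach to each loose end the appropriate side of an independent copy rooted at a selected edge of
the other kind. Continuing recursively defines $\mu'$. Its finite marginals are explicit rational functions of
those of $\mu$, with denominators that are products of $\mu(u,v)$ and $\mu(u',v')$; both exceed $4t$. Exploring
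the switched graph from two random sites reproduces two independent copies of this construction, up to
$o_\eta(1)$. Chebyshev's inequality gives the first assertion.

The input together with the two lists determines the output together with the two lists of tails, and
conversely. Hence the change of entropy is
\[
\En(\mbox{lists}\,|\,\mbox{input})-\En(\mbox{lists}\,|\,\mbox{output}).
\]
If nothing is done the lists are empty, and recording this costs at most $\ln2$. Otherwise, per pair of entries,
the first term is at least $2\ln N+\ln[(\mu(u,v)-t)(\mu(u',v')-t)]-o_\eta(1)$.

An entry of the first list has kind $(u,v')$ in the output, unless a short cycle or another selected edge is
near one of the two exchanged edges. This has probability at most $\lambda+o_\eta(1)$. At most $2|B_R|tN$ edges
change kind, so the kind $(u,v')$ has frequency at most $\mu(u,v')+\lambda+o_\eta(1)$ in the output. The entry
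therefore has conditional entropy at most
\[
\ln N+\mathsf b(\lambda)+(1-\lambda)\ln(\mu(u,v')+\lambda)+o_\eta(1).
\]
The second list is treated in the same way, which gives the gain $tG-o_\eta(1)$. For the last assertion, switch
the models of Lemma \ref{bowen}(iii) and apply Lemma \ref{bowen}(ii) to the result.
\end{proof}

\begin{lemma}\label{descent}
Let $f(\mu)>-\infty$, and let $\nu$ be the Markov chain with the same weight as $\mu$. There are finite sequences
of admissible switches, starting from $\mu$, whose final processes converge to $\nu$ and whose total costs
converge to a number at most $16\sqrt{d\,(F(\nu)-f(\mu))}$.
\end{lemma}
\begin{proof}
Let $\mathcal C$ be the closure of the set of pairs (final process, total cost). By Lemma \ref{switch} it is
stable under admissible switches. All its processes have weight $\nu$, so $D(\mu')=F(\nu)-f(\mu')$ is nonnegative
and lower semicontinuous. Choose $(\mu',\chi)\in\mathcal C$ minimizing
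\[
\sqrt{D(\mu')}+\frac{\chi}{16\sqrt d}.
\]
Comparison with $(\mu,0)$ gives the bound on $\chi$. It remains to show that $\mu'=\nu$.

Let $\rho\ge0$ be the supremum of $0$ and of the limits (\ref{ratio}) for $\mu'$, over all colours, depths and
kinds. Suppose first that it is finite. When $u,u'$ have the same root label,
\[
\mu'(u,v)\mu'(u',v')\le e^\rho\mu'(u,v')\mu'(u',v),
\]
and the same holds with $v,v'$ exchanged. Sum over $u'$ and $v'$. Given the root label of $u$, the law of $(u,v)$
then has density between $e^{-\rho}$ and $e^\rho$ with respect to the product of its marginals. The $L^1$
distance between these two laws is at most $2\rho$, so $\In(u;v|\mbox{root of }u)\le2\rho^2$. Likewise
$\In(u;v|\mbox{root of }v)\le2\rho^2$. By the chain rule, at every depth
\[
I_k\le\In(u;v)\le I_k+4\rho^2 .
\]

Now evaluate $F_R(\mu')$, $R\ge1$, by (\ref{split}). In the first decomposition add the branches one at a time.
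The entropy of $B_R$ falls short of the sum of the entropies of its parts by at most $2\sum_k(I_k+4\rho^2)$.
The shortfall in the second decomposition is at least $I_k$, and in the third at most $I_k+4\rho^2$. Thus
\[
F_R(\mu')\ge\En(\nu_0)-3\sum_k(I_k+4\rho^2)+2\sum_kI_k=F(\nu)-12d\rho^2 .
\]
Hence $D=D(\mu')\le12d\rho^2$, which also holds if $\rho=\infty$.

If $D>0$, some admissible switch with small $t$ has $G>\sqrt{D/16d}$. It lowers $\sqrt D$ by more than
$t/(8\sqrt d)$ and raises $\chi/(16\sqrt d)$ by exactly that amount, contradicting minimality. So $D=0$.
Then no switch is admissible, since it would make $D$ negative, and $\rho=0$. The two sides of every edge are
therefore independent given the label at either end, and $\mu'=\nu$.
\end{proof}

The constant in Lemma \ref{descent} does not depend on the alphabet. This allows us to apply it to $\mu^r$ with
$r$ arbitrarily large.

\begin{definition}
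A {\em certificate} consists of an integer $r\ge r_0$, a finite sequence of switches and a test for the alphabet
$\Omega^{B_r}$, and a rational $\kappa>0$. Let $\chi$ be the total cost of the switches. The certificate
{\em excludes} $\mu\in\cM(\Omega)$ if the switches are successively admissible starting from $\mu^r$, and the
final process $\mu'$ satisfies
\[
\Theta(\mu')>C\chi+\kappa .
\]
A rational $b$ is {\em certified} by an integer $R$ and a finite list of certificates if every
$\mu\in\cM(\Omega)$ is excluded by one of them or satisfies $F_R(\mu)-\ln|T|+g(\mu)<b$.
\end{definition}

\begin{lemma}\label{upper}
If $b$ is certified, then $\alpha_N\le b+o_N(1)$.
\end{lemma}
\begin{proof}
Let $X$ be uniform and $\sigma$ a sample of its Gibbs measure. Partition $\cM(\Omega)$ into a computable number of
cells of diameter at most $\eta$, and let $\iota$ be the cell of $L(\pi,\xi)$. For the law conditioned on a value
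of $\iota$, consider three nonnegative numbers: $\Delta(X)$, the gap in the second inequality of (\ref{gibbs})
divided by $N$, and the expected fraction of non-injective balls of radius $\lfloor1/\eta\rfloor$. Their averages
over $\iota$ are $\In(\iota;X)/N$, $\En(\iota|X)/N$ and $O(1/N)$. So beyond a computable size there is a cell for
which all three are at most $\eta$. Condition on it, and let $\mu$ be a point of the cell. Then $(\pi,\xi)$ is an
$\eta$-model of $\mu$.

Suppose that a certificate in the list excludes $\mu$. Label each site by its $r$-ball and apply the switches,
obtaining $(\pi',a)$ and $X'=(\pi',\tau)$. The counts are unchanged, so the labels at the two ends of every edge
still agree where their balls overlap. Hence $a$ is still the ball labelling of $\xi$, now in $\pi'$, and $m_N$ is
unchanged. Since $X'$ differs from $X$ in at most $\chi N$ entries, (\ref{gibbs}) gives
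\begin{align*}
\En(\sigma|X')+N\E g(m_N)&\le\E\ln Z_N(X)+C\chi N\\
&\le\En(\sigma|X)+N\E g(m_N)+(C\chi+\eta)N .
\end{align*}
By Lemma \ref{switch}, $\cS(\pi',a)\ge\cS(\pi,a)-o_\eta(1)$. Thus (\ref{chain}) yields
$\Delta(X')\le C\chi+o_\eta(1)$. But Lemma \ref{sound} gives $\Delta(X')\ge C\chi+\kappa-o_\eta(1)$. This is
impossible once $\eta$ is below a threshold computable from the list.

So $\mu$ is not excluded. By (\ref{gibbs}), (\ref{chain}) and Lemma \ref{bowen}(ii),
\[
\alpha_N\le\cS(\pi,\xi)-\ln|T|+g(\mu)+o_\eta(1)\le F_R(\mu)-\ln|T|+g(\mu)+o_\eta(1)\le b+o_\eta(1).
\]
\end{proof}

\noindent{\bf Proof of THEOREM \ref{main}.}
Let $\alpha$ be the supremum of the numbers $\Phi_j(\nu)$ of Lemma \ref{lower}. It is finite by that lemma, and by
continuity it does not change if irrational positive weights are allowed. We claim that if no certificate excludes
$\mu$, then
\begin{equation}\label{meet}
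f(\mu)-\ln|T|+g(\mu)\le\alpha .
\end{equation}
We may assume $f(\mu)>-\infty$, so that $D_r=F_r(\mu)-f(\mu)\to0$. Take $r\ge r_0$, and let $\nu$ be the Markov
chain with the weight of $\mu^r$. By Lemma \ref{descent} and continuity of $\Theta$, every test has
$\Theta(\nu)\le16C\sqrt{dD_r}$. By Lemma \ref{complete}, $\cK(\nu^\delta)\le16C\sqrt{dD_r}$ for every rational
$\delta\in(0,1)$. Under $\nu$ we have $a_o=\xi_{B_r}$ almost surely, $F(\nu)=F_r(\mu)$ and $g(\nu)=g(\mu)$. Letting
$j\to\infty$ and then $\delta\to0$ in $\Phi_j(\nu^\delta)$ gives
\[
\alpha\ge F_r(\mu)-\ln|T|+g(\mu)-4C^{3/2}(dD_r)^{1/4}.
\]
Letting $r\to\infty$ proves (\ref{meet}).

Let $b>\alpha$ be rational. By (\ref{meet}), the sets $\{F_R-\ln|T|+g<b\}$ and the sets excluded by the
certificates cover $\cM(\Omega)$. They are open, so finitely many of them suffice, and $b$ is certified. Moreover
each is given by strict inequalities between computable functions. The space $\cM(\Omega)$ is effectively compact,
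being cut out of the probability measures on $\Omega^\Gamma$ by a computable list of linear equations. A finite
cover by such sets can therefore be recognized in finite time.

The algorithm enumerates in parallel the pairs $(\nu,j)$ and the certified rationals $b$. It stops when it has
verified $b-\Phi_j(\nu)<\varepsilon/2$ for one of each, which must happen by what we have just shown. It returns
$\bar\alpha=b$, and a size $N_0$ beyond which the errors in Lemmas \ref{lower} and \ref{upper} are at most
$\varepsilon/2$. In particular $\alpha_N\to\alpha$. Remark \ref{unif} extends the convergence to continuous $g$.
\hfill$\square$

\section{Applications}

The usual random graphs can be built from the permutation model by a local rule, up to a small fraction of
their edges. This carries the theorem over to them.

\begin{corollary}\label{poisson}
Let $\ell\ge2$, $c>0$ and
\[
H_N(\sigma)=-\sum_{j=1}^M\theta_j(\sigma_{i_{j,1}},\dots,\sigma_{i_{j,\ell}})-Ng_0(\hat\sigma).
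\]
Here $M$ is Poisson with mean $cN$, the sites $i_{j,l}$ are uniform, and the $\theta_j$ are copies of a random
function $\theta:\Sigma^\ell\to\mathbb R$ with $\E\max|\theta|<\infty$, all independent. The function $g_0$ of the
spin frequencies $\hat\sigma$ is continuous. Then $\frac1N\E\ln Z_N$ and $\frac1N\E\min H_N$ converge.

If $c$ is rational, $g_0$ is a rational polynomial, and $\theta$ is drawn with rational probabilities from finitely
many rational functions on $\Sigma^\ell$, then for both quantities a value and a size can be computed as in
Theorem \ref{main}.
\end{corollary}
\begin{proof}
By approximation of $c$, $\theta$ and $g_0$, it suffices to treat rational data. Take an integer $n>c$ and
$d=n(\ell-1)$ permutations $\pi_{b,l}$, with $b\le n$ and $2\le l\le\ell$. For each $b$, let the mark of site $i$
carry, with probability $c/n$, an independent copy of $\theta$ acting on
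$(i,\pi_{b,2}(i),\dots,\pi_{b,\ell}(i))$. This is a Hamiltonian of Theorem \ref{main}, with $r_0=1$.

Split the terms of $H_N$ at random into $n$ classes. Within a class, the two models differ by having a Poisson or a
binomial number of terms, and by sampling sites with or without replacement. They can be coupled so that
$O(\ell Nc^2/n^2)$ terms differ on average. The pressures thus differ by $O(\ell c^2\max|\theta|/n)$, with an
absolute constant. For the ground state, use that $-\beta^{-1}\ln\sum_\sigma e^{-\beta H_N}$ is within
$N\beta^{-1}\ln|\Sigma|$ of $\min H_N$.
\end{proof}

\begin{corollary}\label{regular}
Let $G_N$ be a uniform simple $D$-regular graph, with $D\ge3$ and $DN$ even. For $\sigma\in\Sigma^N$, let
$m(\sigma)$ be the law of the isomorphism class of the coloured $r$-ball around a uniform vertex. For continuous $g$,
the pressure and the ground state energy per site of $-Ng(m(\sigma))$ converge almost surely. The limits are
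computable when $g$ is a rational polynomial. The sets $\{m(\sigma):\sigma\in\Sigma^N\}$ converge almost surely in
the Hausdorff metric to a compact set, which can be computed to any precision from $D,r,\Sigma$.
\end{corollary}
\begin{proof}
We may assume that $g$ is a rational polynomial. We use two facts from \cite{Wo}. First, functions of $G_N$ that are
Lipschitz under edge changes have deviations of order $N$ with exponentially small probability, and the same holds
in the configuration model. Second, for even $N$, the graph $G_N$ is contiguous to the union of $D$ independent
uniform perfect matchings conditioned to be simple, an event of probability bounded below. For odd $N$, the
configuration model can be coupled to that of size $N+1$ up to $O(D)$ edges. So it suffices to treat the union of
matchings.

Take $D$ permutations. Using independent marks, cut the cycles of each with probability $1/n$ per edge. In each
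segment of length at most $n^2$, match the first site with the second, the third with the fourth, and so on. This
local rule leaves an expected fraction $O(1/n)+o(1)$ of the sites unmatched. By symmetry each partial matching is
uniform given its size, so it extends to a uniform perfect matching. The pressure is therefore asymptotically within
a computable multiple of $1/n$ of a pressure covered by Theorem \ref{main}. Ground states are treated as before.

Finally take $g(m)=-|m-u|^2$ with $u$ rational. The distance from $u$ to $\{m(\sigma)\}$ then converges to a limit
computable from $u$. Distance functions are $1$-Lipschitz on a compact simplex, so they converge uniformly. This is
Hausdorff convergence, and a finite grid of points $u$ locates the limit set.
\end{proof}

The Hausdorff convergence, for all $r$ and $\Sigma$, is local-global convergence in the sense of \cite{HLS}.

\subsection{Examples}
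\begin{enumerate}
\item {\bf Minimum bisection.}
For $\sigma\in\{\pm1\}^N$ with magnetization $m$, let $H_N$ be the number of edges cut plus $\lambda Nm^2$. If the
graph has mean degree $\bar D$, moving the vertices of lowest degree out of the larger side balances the cut at a
cost of at most $\bar D|m|N$ edges. So $\min H_N/N$ is within $\bar D^2/4\lambda+o(1)$ of the minimum bisection per
site. By Corollaries \ref{poisson} and \ref{regular}, the expected minimum bisection per site converges for sparse
Erd\H{o}s--R\'enyi graphs and for random regular graphs. The limit is computable for every rational mean degree in
the first case and every $D\ge3$ in the second.

\item {\bf Independent sets, cuts and satisfiability.}
The independence number is the maximum of $\sum_i\sigma_i-\sum_{\{i,j\}\ \rm edge}\sigma_i\sigma_j$ over
$\{0,1\}^N$. The maximum cut and the maximum number of satisfiable clauses of a random $\ell$-SAT formula are also
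ground state energies. Their limits were shown to exist in \cite{BGT}. The corollaries show that they are computable
at every rational density, and for the two graph problems also at every degree $D\ge3$.

\item {\bf Diluted spin glasses with biased couplings.}
Take $\theta(\sigma,\sigma')=\beta J\sigma\sigma'$, where $J$ is any integrable random variable, not necessarily
symmetric, and add any continuous function of the magnetization. By Corollary \ref{poisson} the pressure converges at
every temperature, with a computable limit and a computable size $N_0$ for rational data.
\end{enumerate}

\end{document}
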